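\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathcal{P}_{\cX}}
\newcommand{\CR}{\mathrm{cr}}
\newcommand{\clip}{\mathrm{clip}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\begin{frontmatter}
\title{Online Convex Optimization with Delayed Gradients\\
and a Switching Cost of Unknown Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online convex optimization with quadratic switching cost and delayed
gradients when the weight $\delta$ of the switching cost is known only to lie
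in an interval $[\delta_1,\delta_2]$. The online multiple gradient descent
(OMGD) algorithm analysed by Senapati and Vaze never uses $\delta$, and we
determine how far an algorithm that is not told $\delta$ can improve on it.
For $L$-smooth, $\mu$-strongly convex objectives we find the optimal
competitive ratio, up to an absolute constant, for all
$L,\mu,\delta_1,\delta_2$. Writing $\kappa=L/\mu$ and $R=\delta_2/\delta_1$,
for $\delta_1\ge L$ it is
$\Theta(\kappa^{1/2}R^{3/8}+\kappa^{1/3}R^{1/2})$. The lower bound holds in one
dimension, for randomized algorithms that know all past functions. The upper
bound holds in every dimension and uses $O(\kappa)$ gradients of the previous
function per round. In contrast, no fixed tuning of OMGD, online gradient
descent, or delayed regularized online balanced descent has a ratio of smaller
order than $\sqrt{\kappa R}$.
\end{abstract}
\end{frontmatter}

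\section{Introduction}

In online convex optimization with switching cost (OCO-S), an algorithm $\cA$
picks actions $x_1,x_2,\dots$ from a convex set while convex functions
$f_1,f_2,\dots$ arrive. With a quadratic switching cost of weight $\delta>0$,
it pays
\begin{equation}\label{eq:cost}
C^\delta_\cA=\sum_{t=1}^T\Big(f_t(x_t)+\frac{\delta}{2}\norm{x_t-x_{t-1}}^2\Big),
\end{equation}
and it is compared with the offline minimum $C^\delta_{\mathsf{OPT}}$ of the
same expression. OCO-S grew out of the management of data centers \cite{LWAT},
and most of its theory concerns the \emph{full information setting}, in which
$f_t$ is seen before $x_t$ is chosen \cite{CGW,GLSW,ZHJL,HYJZ}.

Senapati and Vaze \cite{SV} introduced the \emph{limited information setting},
in which round $t$ offers only gradients of $f_{t-1}$. For $L$-smooth,
$\mu$-strongly convex functions and $\delta=1$, they proved that the OMGD
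algorithm of \cite{ZYYJZ} has competitive ratio at most $4(L+5)(1+4/\mu)$, and
that this order is tight for OMGD. For arbitrary algorithms they gave lower
bounds of orders $L$ and $L/\sqrt\mu$, and conjectured $\Omega(L/\mu)$.

They also made two observations: OMGD takes no account of the switching cost,
and $\delta$ can be set to $1$ by rescaling. For OMGD the rescaling changes
only the analysis. A single run is therefore competitive for every weight at
once, and by \cite[Theorem~1 and Lemma~6]{SV} its worst ratio over
$\delta\in[\delta_1,\delta_2]$ is
\begin{equation}\label{eq:omgd}
\Theta\Big(\frac{L}{\delta_1}+\frac{L}{\mu}+\frac{\delta_2}{\mu}\Big).
\end{equation}
Algorithms with better ratios, such as regularized online balanced descent
(R-OBD) \cite{GLSW}, are tuned to $\delta$. The difference matters because
$\delta$ typically prices wear and tear. Such a price is hard to estimate, and
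the gradients of $f_t$ carry no information about it.

We therefore ask for the best competitive ratio that one algorithm can
guarantee for all $\delta\in[\delta_1,\delta_2]$. Let $\kappa=L/\mu$ and
$R=\delta_2/\delta_1$, and suppose for the moment that $\delta_1\ge L$. A
factor $\sqrt\kappa$ is lost even when the weight is known, and tuning to the
geometric mean of $\delta_1$ and $\delta_2$ loses a further factor $\sqrt R$.
Each loss is unavoidable on its own, which suggests that the answer is
$\sqrt{\kappa R}$. We show that this is correct for the standard algorithms but
not in general: the optimal ratio is smaller by the factor
$\min\{R^{1/8},\kappa^{1/6}\}$.

The reason is that a standard algorithm responds to a steep function at the
same speed whatever came before. A better algorithm responds quickly if it has
been standing still, since it has then spent little on switching. It responds
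slowly if it has been following the minimizers, since it has then spent little
on the functions themselves.

\textbf{Notation:} $\norm{\cdot}$ is the Euclidean norm and $\proj$ is the
projection onto $\cX$. We write $A\lesssim B$ if $A\le CB$ for an absolute
constant $C$. The constants in $O,\Omega,\Theta$ are also absolute.

\section{Contributions}

\subsection{Switching Cost of Unknown Weight}
Define
\begin{align}
\lambda&=\max\bigg\{R^{-1/4},\ \kappa^{-1/3},\
\Big(\frac{L}{\delta_2}\Big)^{1/3},\
\Big(\frac{L\mu}{\delta_1\delta_2}\Big)^{1/5}\bigg\},\label{eq:lambda}\\
\Gamma&=\frac{L}{\delta_1}+\frac{L}{\sqrt{\mu\delta_1}}
+\sqrt{\min\{1,\lambda\}\,\kappa R}.\label{eq:Gamma}
\end{align}
The following hold for all $0<\mu\le L$ and $0<\delta_1\le\delta_2$.
\begin{enumerate}
\item A deterministic algorithm that queries $3\lceil2\kappa\rceil$ gradients
of $f_{t-1}$ in round $t$ is $O(\Gamma)$-competitive for all
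$\delta\in[\delta_1,\delta_2]$ simultaneously (Theorem~\ref{thm:upper}).

\item Every algorithm has ratio $\Omega(\Gamma)$ for one of the weights
$\delta_1,\delta_2$ (Theorem~\ref{thm:lower}). This holds for quadratic
functions on the line, even if the algorithm is randomized and knows
$f_1,\dots,f_{t-1}$ completely.

\item For $\delta_1\ge L$ the optimal ratio is
$\Theta(\kappa^{1/2}R^{3/8}+\kappa^{1/3}R^{1/2})$, in the full information
setting as well (Corollary~\ref{cor:full}).

\item An algorithm that always moves a curvature-dependent fraction of the way
to the last minimizer has ratio $\Omega(\sqrt{\kappa R})$
(Lemma~\ref{lem:prop}). OMGD itself is order-optimal exactly when
$\delta_1=O(\mu)$ and $\delta_1\delta_2=O(L\mu)$ (Corollary~\ref{cor:omgd}).
\end{enumerate}

\subsection{Comparison with prior work}
The closest work is \cite{SV}, whose model we use and whose guarantee
\eqref{eq:omgd} we improve. For a known weight and full information, the
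optimal ratio is known exactly under strong convexity \cite{GLSW} and under
convexity with quadratic growth \cite{HYJZ}. For a known weight $\delta=1$ and
a delayed minimizer, the variants of R-OBD in \cite{SLCYW,PSLW} have ratio
$O((L+1)(1+1/\sqrt\mu))$, in a model that reveals the shape of $f_t$ in
advance. Our result for $\delta_1=\delta_2=1$ is
$\Theta(L+L/\sqrt\mu+\sqrt\kappa)$, so the conjecture of \cite{SV} does not
hold. That consequence is largely implicit in \cite{SLCYW,PSLW}, and our
contribution is the case $R>1$. The single-gradient model of \cite{SCV}
concerns a known linear switching cost in one dimension.

Andrew et al.\ \cite{ABL} study simultaneous bounds on regret and on a
competitive ratio in which the offline player's movement is reweighted. Qiu et
al.\ \cite{QJEZ} bound dynamic regret under time-varying movement
coefficients. Zhang et al.\ \cite{ZHJL} combine two algorithms with an additive
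loss in one known objective. We know of no earlier determination of the
competitive ratio for an unknown weight. Table~\ref{tab} gives a comparison.

Several of our tools are borrowed. Flat quadratics followed by a steep one are
the lower bound instance of \cite{GLSW}, adapted to delay in \cite{SV}. A
descent step together with a small pull towards the minimizer is the idea of
Greedy OBD \cite{GLSW}. Switching between algorithms by doubling is classical
\cite{FRR}, and radial clipping was used to interpolate between online
trajectories in \cite{CHW}. The new elements are the pair of oppositely tuned
sequences in Algorithm~\ref{alg}, the way it passes between them, and the ramp
instances that show the resulting exponents to be optimal.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|l|}
\hline
algorithm & information & worst ratio over $\delta\in[L,RL]$\\ \hline
OMGD & limited & $\Theta(\kappa R)$ \cite{SV}\\
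R-OBD, any fixed parameters & full &
$\Omega(\kappa^{1/2}R^{1/2})$ (Lemma~\ref{lem:prop}, Remark~\ref{rem:robd})\\
this work & limited &
$O(\kappa^{1/2}R^{3/8}+\kappa^{1/3}R^{1/2})$ (Theorem~\ref{thm:upper})\\
any algorithm & limited or full &
$\Omega(\kappa^{1/2}R^{3/8}+\kappa^{1/3}R^{1/2})$ (Corollary~\ref{cor:full})\\
\hline
\end{tabular}
\caption{Competitive ratios in the case $\delta_1=L$.}\label{tab}
\end{table}

\section{Problem Setting}

The feasible set $\cX\subseteq\R^d$ is closed and convex, and every sequence of
actions starts at a given $x_0\in\cX$.

\begin{assumption}\label{ass:info}
The algorithm knows $\cX,L,\mu,\delta_1,\delta_2$, but neither $\delta$ nor
$T$. Before choosing $x_t$ it may query $\nabla f_{t-1}$ at finitely many
points of $\cX$.
\end{assumption}

\begin{assumption}\label{ass:f}
Each $f_t:\R^d\to[0,\infty)$ is $L$-smooth and $\mu$-strongly convex, and its
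minimizer $x_t^\star$ lies in $\cX$.
\end{assumption}

As in \cite[Theorem~1]{SV}, the gradient thus vanishes at $x_t^\star$. We
impose the curvature conditions on $\R^d$, whereas \cite{SV} states them on
$\cX$. Let $\CR_\cA$ be the least $\rho$ such that
$C^\delta_\cA\le\rho\,C^\delta_{\mathsf{OPT}}$ for all instances and all
$\delta\in[\delta_1,\delta_2]$. For a randomized algorithm, $C^\delta_\cA$ is
the expected cost on an instance fixed in advance.

We normalize by $\mu$. Put $\alpha=\delta_1/\mu$, $\beta=\delta_2/\mu$, and
\[
g_t(x)=\frac2\mu\big(f_t(x)-f_t(x_t^\star)\big),\qquad
H_t(x)=\sum_{i=1}^t g_i(x_i),\qquad
M_t(x)=\sum_{i=1}^t\norm{x_i-x_{i-1}}^2.
\]
We call $H=H_T$ the hitting cost and $M=M_T$ the movement. The cost
\eqref{eq:cost} equals
$\sum_tf_t(x_t^\star)+\frac\mu2\big(H(x)+\frac\delta\mu M(x)\big)$.
Assumption~\ref{ass:f} gives the standard inequalities
\begin{equation}\label{eq:basic}
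\norm{x-x_t^\star}^2\le g_t(x),\qquad
\norm{\nabla g_t(x)}^2\le4\kappa g_t(x),\qquad
g_t(y)\le2g_t(x)+2\kappa\norm{y-x}^2.
\end{equation}
A \emph{comparator} is any sequence $u$ in $\cX$ with $u_0=x_0$. Our problem
amounts to keeping two separate budgets:
\begin{equation}\label{eq:two}
H(x)\le\rho\big(H(u)+\alpha M(u)\big),\qquad
M(x)\le\frac\rho\beta\big(H(u)+\beta M(u)\big)
\qquad\text{for every comparator }u.
\end{equation}

\begin{lemma}\label{lem:two}
Let $\cA$ be deterministic and $\rho\ge1$. If \eqref{eq:two} holds on every
instance, then $\CR_\cA\le2\rho$. Conversely, if $\cA$ is $\rho$-competitive
for both $\delta_1$ and $\delta_2$, then \eqref{eq:two} holds on every instance
with $f_t(x_t^\star)=0$ for all $t$.
\end{lemma}
\begin{proof}
For $\gamma\in[\alpha,\beta]$, \eqref{eq:two} gives
$H(x)+\gamma M(x)\le2\rho(H(u)+\gamma M(u))$, and the common term
$\sum_tf_t(x_t^\star)\ge0$ preserves this bound. For the converse, use
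$\delta_1$ for the first inequality and $\delta_2$ for the second.
\end{proof}

\section{Algorithm}

Let $K=\lceil2\kappa\rceil$, and define the full and half gradient steps
\[
\Phi_t(y)=\proj\Big(y-\frac1L\nabla f_t(y)\Big),\qquad
\Psi_t(y)=\proj\Big(y-\frac1{2L}\nabla f_t(y)\Big).
\]
Up to the choice of $K$, OMGD is the rule $y_{t+1}=\Phi_t^K(y_t)$, where
$\Phi_t^K$ is the $K$-fold composition. For $a\in[0,\frac12]$ and
$b\in(0,\frac12]$, let \emph{damped OMGD}, written $\cD(a,b)$, be the sequence
with $y_0=y_1=x_0$ and
\[
y_{t+1}=(1-a-b)\,y_t+a\,\Psi_t(y_t)+b\,\Phi_t^K(y_t).
\]
The parameter $b$ is the rate at which it follows the minimizers, and $a$ is
the rate at which it responds to steep functions. The $K$ gradients used in one
update also determine
\[
\hat g_t(y)=\sum_{k=0}^{K-1}
\ip{\nabla g_t(\Phi_t^k(y))}{\Phi_t^k(y)-\Phi_t^{k+1}(y)},
\]
which will stand in for the unobserved value $g_t(y)$.

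Algorithm~\ref{alg} has real parameters $\nu,n,p>0$ satisfying
\begin{equation}\label{eq:params}
\nu\le1,\qquad
\frac1{\nu^2n}\le p\le\min\Big\{1,\frac{\kappa\nu}{n}\Big\}.
\end{equation}
It runs a \emph{slow} sequence $s$, a \emph{rapid} sequence $r$, and a
reference sequence $c$:
\[
s=\cD\Big(\frac p2,\frac{\nu}{2n}\Big),\qquad
r=\cD\Big(\frac{\nu p}2,\frac1{2\nu n}\Big),\qquad
c=\cD\Big(0,\frac1{2n}\Big).
\]
All these arguments are at most $\frac12$ by \eqref{eq:params}. The sequence
that follows the minimizers more slowly is the one that responds more sharply
to steep functions. Below, $\clip(e,\varrho)$ is the projection of $e$ onto the
ball of radius $\varrho$ about the origin. For $q>0$ we put
$[q]=2^{\lceil\log_2q\rceil}$, and $[0]=0$.

\begin{algorithm}[htb]
\caption{Three-speed OMGD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0,\cX,L,\mu$, and $\nu,n,p$ satisfying
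\eqref{eq:params}. Set $w_1=w'_1=0$.
\FOR{$t=1,2,\dots$}
\STATE Compute $s_t,r_t,c_t$, and set
$z_t=r_t+\clip(s_t-r_t,\norm{c_t-r_t})$.
\STATE $P_t=\big[\max_{i\le t}\norm{z_i-r_i}^2+\frac1{\nu^2p}M_t(r)\big]$.
\STATE $Q_t=\big[\max_{i\le t}\norm{z_i-s_i}^2
+\frac p{\kappa\nu}\sum_{i<t}\hat g_i(s_i)\big]$.
\STATE $\chi_t=\mathbf 1\{P_t<\nu Q_t\}$ and
$\chi'_t=\mathbf 1\{Q_t<\nu P_t\}$.
\STATE Select $y_t=r_t$ if $\chi_t=1$, $y_t=s_t$ if $\chi'_t=1$, and $y_t=z_t$
otherwise.
\IF{$t\ge2$}
\STATE $w_t=(1-p)w_{t-1}+(\chi_{t-1}-\chi_t)(r_{t-1}-z_{t-1})$.
\STATE $w'_t=(1-\nu p)w'_{t-1}+(\chi'_{t-1}-\chi'_t)(s_{t-1}-z_{t-1})$.
\ENDIF
\STATE Play $x_t=\proj(y_t+w_t+w'_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rem}
We will see that $r$ always keeps the first budget in \eqref{eq:two}, and $s$
always keeps the second, up to constants. The counters $P_t$ and $Q_t$ are
lower estimates of the two budgets. The middle point $z_t$ lies on the segment
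$[r_t,s_t]$, so convexity controls its hitting cost, and it is close enough to
each end to make a change of selection affordable. The offsets $w,w'$ spread
each change over time, at two different rates. Since $\nu\le1$, the indicators
$\chi_t,\chi'_t$ are never both $1$. Both vanish at $t=1$, and $x_1=x_0$.
\end{rem}

\section{Competitive Ratio}

Throughout this section we fix an instance satisfying Assumption~\ref{ass:f},
its horizon $T$, and a comparator $u$.

\subsection{Upper Bounding the Cost of Damped OMGD}

The first lemma collects routine facts about gradient steps. The second follows
from it by a potential argument. The proofs are in \ref{app:grad} and
\ref{app:damped}.

\begin{lemma}\label{lem:grad}
For all $t$ and all $y,v\in\cX$:
\begin{enumerate}
\item[(i)] $\norm{\Psi_t(y)-v}^2\le\norm{y-v}^2-\frac{g_t(y)}{4\kappa}
+\frac{g_t(v)}{2\kappa}$ and $\norm{\Psi_t(y)-y}^2\le\frac{g_t(y)}{4\kappa}$;
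\item[(ii)] $\norm{\Phi_t^K(y)-x_t^\star}\le\frac12\norm{y-x_t^\star}$;
\item[(iii)] $\frac34g_t(y)\le\hat g_t(y)\le2g_t(y)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:damped}
Let $y=\cD(a,b)$ and $E=(b+a/\kappa)H(u)+M(u)/b$. Then
\[
\max_{1\le t\le T}\norm{y_t-u_{t-1}}^2\lesssim E,\qquad
aH(y)\lesssim\kappa E,\qquad M(y)\lesssim(a+b)E.
\]
\end{lemma}

\subsection{Upper Bounding the Cost of Three-speed OMGD}

Put
\[
U=nM(u)+\frac{H(u)}{\nu^2n},\qquad V=\frac{H(u)}n+\frac{nM(u)}{\nu^2}.
\]
Our aim is to prove $H(x)\lesssim\kappa U/p$ and $M(x)\lesssim\nu pV$. The
counters $P_t$ and $Q_t$ are nondecreasing, the latter by
Lemma~\ref{lem:grad}(iii).

\begin{lemma}\label{lem:copies}
We have $H(r)\lesssim\kappa U/p$, $\ M(s)+M(c)\lesssim\nu pV$,
$\ P_T\lesssim U$, and $Q_T\lesssim V$.
\end{lemma}
\begin{proof}
By \eqref{eq:params}, $p/\kappa\le\nu/n\le p$ and
$\nu p/\kappa\le1/(\nu n)\le\nu p$. Hence the quantity $E$ of
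Lemma~\ref{lem:damped} is $O(\nu V)$ for $s$, $O(\nu U)$ for $r$, and
$O(\min\{U,V\})$ for $c$. That lemma gives
\[
H(s)\lesssim\frac{\kappa\nu}pV,\quad M(s)\lesssim\nu pV,\quad
H(r)\lesssim\frac\kappa pU,\quad M(r)\lesssim\nu^2pU,\quad
M(c)\lesssim\frac Vn\le\nu pV.
\]
Comparing each sequence with $u_{t-1}$, it also gives
$\norm{c_t-r_t}^2\lesssim U$ and $\norm{c_t-s_t}^2\lesssim V$. By the
definition of $z_t$ and the triangle inequality,
\[
\norm{z_t-r_t}\le\norm{c_t-r_t},\qquad
\norm{z_t-s_t}=\big(\norm{s_t-r_t}-\norm{c_t-r_t}\big)^+\le\norm{c_t-s_t}.
\]
Together with $\hat g_i\le2g_i$, these bounds give $P_T\lesssim U$ and
$Q_T\lesssim V$.
\end{proof}

Next we bound the cost of the selected points, ignoring the jumps caused by
changes of selection. Write $\Delta r_t=r_t-r_{t-1}$, and likewise for other
sequences. For $t\ge2$, let $d_t$ be $\Delta r_t$, $\Delta s_t$ or
$\Delta z_t$, according to which sequence is selected in round $t$.

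\begin{lemma}\label{lem:selected}
$H(y)\lesssim\kappa U/p$ and $\sum_{t=2}^T\norm{d_t}^2\lesssim\nu pV$.
\end{lemma}
\begin{proof}
Let $\tau\le T$ be the last round with $\chi_\tau=0$, so that
$\nu Q_\tau\le P_\tau$. For $t>\tau$ we have $y_t=r_t$. For $t<\tau$,
convexity gives $g_t(y_t)\le g_t(r_t)+g_t(s_t)$, and
Lemma~\ref{lem:grad}(iii) gives
\[
\sum_{t<\tau}g_t(s_t)\le\frac43\cdot\frac{\kappa\nu}pQ_\tau
\le\frac43\cdot\frac\kappa pP_\tau.
\]
Round $\tau$ is treated separately, since $Q_\tau$ does not yet include its
cost. Either $y_\tau=z_\tau$, or $y_\tau=s_\tau$ and $Q_\tau<P_\tau$. In both
cases $\norm{y_\tau-r_\tau}^2\le4P_\tau$, so
$g_\tau(y_\tau)\le2g_\tau(r_\tau)+8\kappa P_\tau$ by \eqref{eq:basic}. As
$p\le1$, we obtain $H(y)\lesssim H(r)+\kappa P_T/p$.

The map $\clip$ is $1$-Lipschitz in each argument, so
$\norm{\Delta z_t}\le3\norm{\Delta r_t}+\norm{\Delta s_t}+\norm{\Delta c_t}$.
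Let $\tau'\le T$ be the last round with $\chi'_{\tau'}=0$, so that
$\nu P_{\tau'}\le Q_{\tau'}$. For $t>\tau'$ we have $d_t=\Delta s_t$. Therefore
\[
\sum_{t=2}^T\norm{d_t}^2\lesssim M(s)+M(c)+M_{\tau'}(r),
\qquad M_{\tau'}(r)\le\nu^2pP_{\tau'}\le\nu pQ_T.
\]
Both claims now follow from Lemma~\ref{lem:copies}.
\end{proof}

\begin{lemma}\label{lem:offsets}
$\sum_t\norm{w_t}^2\lesssim\min\{U,\nu V\}/p$ and
$\sum_t\norm{w'_t}^2\lesssim\min\{V,\nu U\}/(\nu p)$.
\end{lemma}
\begin{proof}
Let $J=\{2\le t\le T:\chi_t\ne\chi_{t-1}\}$, and let
$j_t=\norm{r_{t-1}-z_{t-1}}$. If $t\in J$, then $P_i<\nu Q_i$ for some
$i\in\{t-1,t\}$. By monotonicity,
\[
j_t^2\le P_{t-1}\le\min\{P_t,\nu Q_t\}.
\]
On a maximal interval of rounds where $P_t$ is constant, $\chi_t$ is
nondecreasing. Such an interval contains at most two elements of $J$, namely
its first round and one other. The same is true where $Q_t$ is constant, since
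$\chi_t$ is then nonincreasing. The nonzero values of both counters are powers
of two. Summing geometric series in these two ways gives
\[
\sum_{t\in J}j_t\le7\min\big\{\sqrt{P_T},\sqrt{\nu Q_T}\big\}.
\]
The sequence $w$ is a sum of geometric sequences of ratio $1-p$, one for each
$t\in J$, with initial norm $j_t$. Since $\sum_{k\ge0}(1-p)^{2k}\le1/p$,
Minkowski's inequality gives
$\sum_t\norm{w_t}^2\le(\sum_{t\in J}j_t)^2/p$. The first claim follows from
Lemma~\ref{lem:copies}. For the second, interchange $P$ and $Q$ in this
argument, and replace $\chi,r,p$ by $\chi',s,\nu p$.
\end{proof}

\begin{lemma}\label{lem:total}
The actions of Algorithm~\ref{alg} satisfy
\[
H(x)\lesssim\frac{\kappa n}p\Big(\frac{H(u)}{(\nu n)^2}+M(u)\Big),\qquad
M(x)\lesssim\frac{\nu p}n\Big(H(u)+\Big(\frac n\nu\Big)^2M(u)\Big).
\]
\end{lemma}
\begin{proof}
The right-hand sides are $\kappa U/p$ and $\nu pV$. Since $y_t\in\cX$, we have
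$\norm{x_t-y_t}\le\norm{w_t+w'_t}$. By \eqref{eq:basic} and
Lemmas~\ref{lem:selected} and~\ref{lem:offsets},
\[
H(x)\le2H(y)+4\kappa\sum_t\big(\norm{w_t}^2+\norm{w'_t}^2\big)
\lesssim\frac\kappa pU.
\]
For the movement, the identity $y_t=z_t+\chi_t(r_t-z_t)+\chi'_t(s_t-z_t)$ gives
\[
\Delta y_t=d_t+(\chi_t-\chi_{t-1})(r_{t-1}-z_{t-1})
+(\chi'_t-\chi'_{t-1})(s_{t-1}-z_{t-1}).
\]
The offsets cancel the last two terms, so
$\Delta(y+w+w')_t=d_t-pw_{t-1}-\nu pw'_{t-1}$. Projection is nonexpansive and
$x_1=x_0$. Hence
\[
M(x)\le3\sum_{t=2}^T\Big(\norm{d_t}^2+p^2\norm{w_{t-1}}^2
+\nu^2p^2\norm{w'_{t-1}}^2\Big)\lesssim\nu pV.\qedhere
\]
\end{proof}

\subsection{Bounding the Competitive Ratio}

The same calculation fixes the parameters here and completes the lower bound
later. For $\nu>0$, define
\begin{equation}\label{eq:GB}
\rho=\sqrt{\nu\kappa R},\qquad G=\rho\alpha,\qquad B=\rho/\beta,
\qquad\text{so that }GB=\nu\kappa,
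\end{equation}
and
\[
n_-=\max\Big\{\frac1{\sqrt{\nu B}},\ \frac{\sqrt\alpha}\nu\Big\},\qquad
n_+=\min\Big\{\frac G\kappa,\ \sqrt{\nu G},\ \nu\sqrt\beta\Big\}.
\]

\begin{lemma}\label{lem:scales}
If $\nu\ge\lambda$, then $n_-\le n_+$. If $\nu\le\lambda$, then
$n_-/n_+\ge\lambda/\nu$.
\end{lemma}
\begin{proof}
The entries of \eqref{eq:lambda} are $\lambda_1=R^{-1/4}$,
$\lambda_2=\kappa^{-1/3}$, $\lambda_3=(\kappa/\beta)^{1/3}$ and
$\lambda_4=(\kappa/(\alpha\beta))^{1/5}$. The ratio $n_-/n_+$ is the largest of
six quotients. Using $G=\sqrt{\nu\kappa\alpha\beta}$, four of them are
\[
\frac{\sqrt\alpha/\nu}{\nu\sqrt\beta}=\Big(\frac{\lambda_1}\nu\Big)^2,\quad
\frac{1/\sqrt{\nu B}}{\sqrt{\nu G}}=\Big(\frac{\lambda_2}\nu\Big)^{3/2},\quad
\frac{\sqrt\alpha/\nu}{G/\kappa}=\Big(\frac{\lambda_3}\nu\Big)^{3/2},\quad
\frac{1/\sqrt{\nu B}}{G/\kappa}=\Big(\frac{\lambda_4}\nu\Big)^{5/4}.
\]
The other two both equal $(\nu^7\kappa R)^{-1/4}$, the geometric mean of the
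first two. All four exponents exceed $1$, and both claims follow.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:info} and~\ref{ass:f}, there is a deterministic
algorithm $\cA$ that queries at most $3\lceil2\kappa\rceil$ gradients per round
and has $\CR_\cA\lesssim\Gamma$.
\end{theorem}
\begin{proof}
Suppose first that $\lambda\le1$. Take any $\nu\in[\lambda,1]$, define
$\rho,G,B$ by \eqref{eq:GB}, and set $n=n_+$ and $p=\kappa n/G$. By
Lemma~\ref{lem:scales}, $n\ge n_-$. The three conditions on $p$ in
\eqref{eq:params} read $n^2\ge1/(\nu B)$, $n\le G/\kappa$ and $n^2\le\nu G$, so
they hold. Moreover
\[
\frac{\kappa n}p=\rho\alpha,\qquad\frac{\nu p}n=\frac\rho\beta,\qquad
(\nu n)^2\ge\alpha,\qquad\Big(\frac n\nu\Big)^2\le\beta.
\]
Thus Lemma~\ref{lem:total} gives \eqref{eq:two} with a constant multiple of
$\rho\ge1$. By Lemma~\ref{lem:two}, Algorithm~\ref{alg} has ratio
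$O(\sqrt{\nu\kappa R})$, and we choose $\nu=\lambda$.

Suppose now that $\lambda>1$, so that $\kappa>\beta$ or $\kappa>\alpha\beta$.
Put $\sigma=\max\{1,\sqrt\alpha\}$. In either case
$\alpha\beta\le\kappa\sigma^2$ and $\alpha\le\kappa$, hence also
$\sigma\le\kappa$. Play $x=\cD(\frac12,\frac1{2\sigma})$, and let
$\rho_0=\kappa\sigma/\alpha$, which lies in $[1,\Gamma]$.
Lemma~\ref{lem:damped} gives
\begin{align*}
H(x)&\lesssim\kappa\big(H(u)/\sigma+\sigma M(u)\big)
\le\rho_0\big(H(u)+\alpha M(u)\big),\\
M(x)&\lesssim H(u)/\sigma+\sigma M(u)\le\rho_0\big(H(u)/\beta+M(u)\big).
\end{align*}
Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section{Lower Bounds on the Competitive Ratio}\label{sec:lower}

Let $\cX=\R$ with starting point $0$, and allow $x_t$ to depend arbitrarily on
$f_1,\dots,f_{t-1}$. It suffices to treat deterministic algorithms. Indeed, by
Jensen's inequality, replacing each action by its expectation does not increase
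the cost for any $\delta$; this observation is from \cite{BGK}.

Fix an algorithm that is $\rho$-competitive for both $\delta_1$ and $\delta_2$,
and put $\nu=\rho^2/(\kappa R)$, so that the notation \eqref{eq:GB} applies. We
use only the functions $f_t(x)=\frac\mu2h_t(x-x_t^\star)^2$, for which
$g_t(x)=h_t(x-x_t^\star)^2$. A round is \emph{flat} if $h_t=1$ and
\emph{steep} if $h_t=\kappa$. By Lemma~\ref{lem:two}, whenever such an instance
is stopped, every comparator $u$ satisfies
\begin{align}
H(x)&\le\rho H(u)+GM(u),\label{eq:Hb}\\
M(x)&\le B\big(H(u)+\beta M(u)\big).\label{eq:Mb}
\end{align}
Every instance begins with $m=\lceil\sqrt\beta\rceil$ flat \emph{waiting
rounds} with minimizer $0$. We number them $1-m,\dots,0$ and include them in
$H$ and $M$. Round $1$ could be a final round of the same kind, in which case
the optimal cost would be zero. Hence $x_t=0$ for all $t\le1$.

We start with the single-weight bounds, using the construction of
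\cite{GLSW,SV}.

\begin{lemma}\label{lem:single}
$\rho\ge\kappa/\alpha$ and $\rho\ge\kappa/(2\sqrt\alpha)$.
\end{lemma}
\begin{proof}
Let round $1$ be steep with minimizer $1$, and stop. Then $H(x)=\kappa$. The
comparator $u=x^\star$ has $H(u)=0$ and $M(u)=1$. The comparator that reaches
$1$ in round $1$ by $k=\lceil\sqrt\alpha\rceil\le m$ equal consecutive steps
has $H(u)\le k-1\le\sqrt\alpha$ and $M(u)\le1/\sqrt\alpha$. Apply \eqref{eq:Hb}
to each.
\end{proof}

For an integer $n\ge1$, the \emph{ramp of length $n$} consists of the flat
rounds $t=1,\dots,n$ with $x_t^\star=t/n$. We say that the algorithm
\emph{lags} at $n$ if it then plays $x_{n+1}\le\frac12$, and that it
\emph{follows} at $n$ otherwise.

An algorithm that lags can be given steep functions centered at $1$. The weight
$\delta_1$ forces it to catch up quickly, and the weight $\delta_2$ makes this
expensive. An algorithm that follows can be given steep functions centered at
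$0$, possibly after a short ramp down. Now $\delta_2$ forces it to return
slowly, and $\delta_1$ makes the wait expensive. The next two lemmas, proved in
\ref{app:lag} and \ref{app:follow}, quantify this.

\begin{lemma}\label{lem:lag}
If $\nu\le2^{-10}$ and the algorithm lags at $n$, then $n\le2^{10}n_+$.
\end{lemma}

\begin{lemma}\label{lem:follow}
If the algorithm follows at $n$, then $n\ge2^{-12}n_-$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\cX=\R$. Every algorithm, deterministic or randomized, that chooses $x_t$
from knowledge of $f_1,\dots,f_{t-1}$ has competitive ratio at least
$2^{-13}\Gamma$ for one of the weights $\delta_1,\delta_2$.
\end{theorem}
\begin{proof}
We claim that $\nu\ge2^{-23}\min\{1,\lambda\}$. We may assume
$\nu\le2^{-13}$ and $\nu\le\lambda$. Lemma~\ref{lem:single} gives
$G\ge\kappa$, so $B\le\nu$ and $n_-\ge1/\nu\ge2^{13}$. The integer
$n=\lceil2^{-13}n_-\rceil$ is therefore smaller than $2^{-12}n_-$. By
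Lemma~\ref{lem:follow} the algorithm lags at $n$, and Lemma~\ref{lem:lag} then
gives $n_-\le2^{23}n_+$. The claim follows from Lemma~\ref{lem:scales}.

The claim bounds the last term of \eqref{eq:Gamma} by $2^{12}\rho$. The first
two terms equal $\kappa/\alpha$ and $\kappa/\sqrt\alpha$, and their sum is at
most $3\rho$ by Lemma~\ref{lem:single}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal competitive
ratio is $\Theta(\Gamma)$. We record two consequences.

\begin{corollary}\label{cor:full}
If $\delta_1\ge L$, the optimal competitive ratio is
$\Theta(\kappa^{1/2}R^{3/8}+\kappa^{1/3}R^{1/2})$, in both the limited and the
full information settings.
\end{corollary}
\begin{proof}
In the notation of Lemma~\ref{lem:scales},
$\lambda_3\le R^{-1/3}\le\lambda_1$ and
$\lambda_4\le(\kappa R)^{-1/5}=\lambda_1^{4/5}\lambda_2^{3/5}
\le\max\{\lambda_1,\lambda_2\}$. The first two terms of \eqref{eq:Gamma} are at
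most $\sqrt\kappa$. This gives the stated order of $\Gamma$.

Now let a full information algorithm play $x'$, and put $x_t=x'_{t-1}$. By
\eqref{eq:basic}, $H(x)\le2H(x')+2\kappa M(x')$, and clearly $M(x)\le M(x')$.
For every $\delta\ge L$, the delayed algorithm thus costs at most three times
as much as the original. Theorem~\ref{thm:lower} applies to it.
\end{proof}

\begin{corollary}\label{cor:omgd}
Let $W=L/\delta_1+L/\mu+\delta_2/\mu$ be the order \eqref{eq:omgd} of the ratio
of OMGD, and let $\epsilon=\min\{1,\mu/\delta_1,L\mu/(\delta_1\delta_2)\}$.
Then $\epsilon W/3\le\Gamma\le3\sqrt\epsilon\,W$. In particular, OMGD is
order-optimal if and only if $\epsilon=\Omega(1)$.
\end{corollary}
\begin{proof}
We have $\kappa/\alpha=\epsilon\max\{\kappa/\alpha,\kappa,\beta\}$, which lies
between $\epsilon W/3$ and $\epsilon W$. Now use
$\kappa/\alpha\le\Gamma\le
\sqrt{\kappa/\alpha}\,(\sqrt{\kappa/\alpha}+\sqrt\kappa+\sqrt\beta)$.
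\end{proof}

Finally, we show that retuning a standard algorithm cannot replace
Algorithm~\ref{alg}. Call an algorithm \emph{proportional} if there is a
function $\eta$ such that, on the instances of this section,
$x_{t+1}=x_t+\eta(h_t)(x_t^\star-x_t)$. The function $\eta$ may depend on
$L,\mu,\delta_1,\delta_2$. The class contains OMGD with any fixed number of
steps, online gradient descent with any constant step size, every $\cD(a,b)$,
and R-OBD with any fixed parameters when played one round late.

\begin{lemma}\label{lem:prop}
Every proportional algorithm $\cA$ has $\CR_\cA\ge\sqrt{\kappa R/128}$.
\end{lemma}

The proof is in \ref{app:prop}.

\begin{rem}\label{rem:robd}
By the delay argument in Corollary~\ref{cor:full}, R-OBD with fixed parameters
and full information also has ratio $\Omega(\sqrt{\kappa R})$ when
$\delta_1\ge L$. On the other hand, choosing $\nu=1$ in the proof of
Theorem~\ref{thm:upper} gives $x=r=s$, a proportional algorithm. So the best
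proportional algorithm has ratio
$\Theta(L/\delta_1+L/\sqrt{\mu\delta_1}+\sqrt{\kappa R})$. For example, if
$\delta_1=L$ and $R=\kappa^{4/3}$, the ratio has order $\kappa^{7/3}$ for OMGD,
$\kappa^{7/6}$ for the best proportional algorithm, and $\kappa$ for
Algorithm~\ref{alg}.
\end{rem}

\section{Conclusion}

We determined, up to an absolute constant, the optimal competitive ratio for
OCO-S with delayed gradients and a quadratic switching cost of unknown weight.
This identifies the parameters for which OMGD is order-optimal, and the factor
by which it can be improved elsewhere. The optimal algorithm never learns the
weight, yet it can beat every fixed tuning of the standard algorithms by a
polynomial factor. We did not optimize the constants, and the corresponding
question for linear switching costs is not addressed here.

\begin{thebibliography}{99}
\bibitem{LWAT} M.~Lin, A.~Wierman, L.~L.~H.~Andrew, E.~Thereska, Dynamic
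right-sizing for power-proportional data centers, IEEE/ACM Transactions on
Networking, 2013.
\bibitem{CGW} N.~Chen, G.~Goel, A.~Wierman, Smoothed online convex optimization
in high dimensions via online balanced descent, COLT, 2018.
\bibitem{GLSW} G.~Goel, Y.~Lin, H.~Sun, A.~Wierman, Beyond online balanced
descent: an optimal algorithm for smoothed online optimization, NeurIPS, 2019.
\bibitem{ZHJL} L.~Zhang, L.~He, W.~Jiang, S.~Lu, Revisiting smoothed online
learning: competitive ratio, dynamic regret with switching cost, and best of
both worlds, arXiv:2610.24370, 2026.
\bibitem{HYJZ} L.~He, S.~Yang, W.~Jiang, L.~Zhang, Optimal competitive ratios
for chasing convex functions with quadratic growth, arXiv:2611.08078, 2026.
\bibitem{SV} S.~Senapati, R.~Vaze, Online convex optimization with switching
cost and delayed gradients, arXiv:2310.11880, 2023.
\bibitem{ZYYJZ} L.~Zhang, T.~Yang, J.~Yi, R.~Jin, Z.-H.~Zhou, Improved dynamic
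regret for non-degenerate functions, NeurIPS, 2017.
\bibitem{SLCYW} G.~Shi, Y.~Lin, S.-J.~Chung, Y.~Yue, A.~Wierman, Online
optimization with memory and competitive control, NeurIPS, 2020.
\bibitem{PSLW} W.~Pan, G.~Shi, Y.~Lin, A.~Wierman, Online optimization with
feedback delay and nonlinear switching cost, arXiv:2111.00095, 2021.
\bibitem{SCV} H.~Shah, P.~Chandrasekhar, R.~Vaze, Online convex optimization
with switching cost with only one single gradient evaluation,
arXiv:2507.04133, 2025.
\bibitem{ABL} L.~L.~H.~Andrew, S.~Barman, K.~Ligett, M.~Lin, A.~Meyerson,
A.~Roytman, A.~Wierman, A tale of two metrics: simultaneous bounds on
competitiveness and regret, COLT, 2013.
\bibitem{QJEZ} H.~Qiu, A.~Jacobsen, E.~Esposito, M.~Zhang, Parameter-free
dynamic regret: time-varying movement costs, delayed feedback, and memory,
arXiv:2602.06902, 2026.
\bibitem{FRR} A.~Fiat, Y.~Rabani, Y.~Ravid, Competitive $k$-server algorithms,
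Journal of Computer and System Sciences, 1994.
\bibitem{CHW} N.~Christianson, T.~Handina, A.~Wierman, Chasing convex bodies
and functions with black-box advice, COLT, 2022.
\bibitem{BGK} N.~Bansal, A.~Gupta, R.~Krishnaswamy, K.~Pruhs, K.~Schewior,
C.~Stein, A 2-competitive algorithm for online convex optimization with
switching costs, APPROX, 2015.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:grad}}\label{app:grad}
We drop the index $t$. The function $g$ is $2$-strongly convex and
$2\kappa$-smooth.

(i) We have $\Psi(y)=\proj(y-\nabla g(y)/(4\kappa))$. Nonexpansiveness of the
projection, convexity, and \eqref{eq:basic} give
\[
\norm{\Psi(y)-v}^2
\le\norm{y-v}^2-\frac{\ip{\nabla g(y)}{y-v}}{2\kappa}
+\frac{\norm{\nabla g(y)}^2}{16\kappa^2}
\le\norm{y-v}^2-\frac{g(y)-g(v)}{2\kappa}+\frac{g(y)}{4\kappa}.
\]
This is the first inequality. The second is the case $v=y$.

(ii) The point $\Phi(y)$ minimizes
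$q(z)=g(y)+\ip{\nabla g(y)}{z-y}+\kappa\norm{z-y}^2$ over $\cX$, and
$g(z)\le q(z)\le g(z)+(\kappa-1)\norm{z-y}^2$. As $q$ is $2\kappa$-strongly
convex, every $v\in\cX$ satisfies
\begin{equation}\label{eq:three}
g(\Phi(y))+\kappa\norm{\Phi(y)-v}^2\le g(v)+(\kappa-1)\norm{y-v}^2.
\end{equation}
Taking $v=x^\star$ shows that each step multiplies the squared distance to
$x^\star$ by at most $1-1/\kappa$. Finally,
$(1-1/\kappa)^K\le e^{-2}\le\frac14$.

(iii) For $v=y+(x^\star-y)/\kappa$, strong convexity gives
$g(v)\le(1-\frac1\kappa)g(y)-\frac{\kappa-1}{\kappa^2}\norm{y-x^\star}^2$. Then
\eqref{eq:three} gives $g(\Phi(y))\le(1-1/\kappa)g(y)$, and so
$0\le g(\Phi^K(y))\le g(y)/4$. Put $v_k=\Phi^k(y)$ and
$D_k=\ip{\nabla g(v_k)}{v_k-v_{k+1}}$. The optimality condition of the
projection gives $D_k\ge2\kappa\norm{v_k-v_{k+1}}^2$. Smoothness and convexity
now give
\[
\tfrac12D_k\le D_k-\kappa\norm{v_k-v_{k+1}}^2\le g(v_k)-g(v_{k+1})\le D_k.
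\]
Sum over $0\le k<K$. \qed

\section{Proof of Lemma \ref{lem:damped}}\label{app:damped}
Let $e_t=\norm{y_t-u_t}^2$ and $\phi_t=\norm{y_{t+1}-u_t}^2$, so that
$\phi_0=0$. By Lemma~\ref{lem:grad}(ii),
$\norm{\Phi_t^K(y_t)-u_t}\le\frac12\norm{y_t-u_t}+\frac32\norm{u_t-x_t^\star}$.
With \eqref{eq:basic}, this gives
$\norm{\Phi_t^K(y_t)-u_t}^2\le\frac12e_t+\frac92g_t(u_t)$. Convexity of the
squared norm and Lemma~\ref{lem:grad}(i) then yield
\[
\phi_t\le\Big(1-\frac b2\Big)e_t-\frac a{4\kappa}g_t(y_t)
+5\Big(b+\frac a\kappa\Big)g_t(u_t).
\]
By Young's inequality,
$(1-\frac b4)e_t\le\phi_{t-1}+\frac4b\norm{u_t-u_{t-1}}^2$. Combining the two
bounds and summing, we obtain, for every $t\le T$,
\[
\phi_t+\frac b4\sum_{i\le t}e_i+\frac a{4\kappa}H_t(y)\le5E.
\]
This proves the first two claims. For the third, we have
$\norm{\Phi_t^K(y_t)-y_t}\le\frac32\norm{y_t-x_t^\star}$ and
$\norm{y_t-x_t^\star}^2\le2e_t+2g_t(u_t)$. Together with
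Lemma~\ref{lem:grad}(i), these give
\[
M(y)\lesssim\frac{a^2}\kappa H(y)+b^2\sum_{t\le T}e_t+b^2H(u)\lesssim(a+b)E.
\]
\qed

\section{Proof of Lemma \ref{lem:lag}}\label{app:lag}
After the ramp, present steep rounds with minimizer $1$. The comparator
$u=x^\star$ has $H(u)=0$ and $M(u)=1/n$. By \eqref{eq:Hb}, $H(x)\le G/n$
however long the instance continues.

Each steep round with $x_t<\frac34$ costs at least $\kappa/16$. So there is a
least $k\ge1$ with $x_{n+k+1}\ge\frac34$, and
\begin{equation}\label{eq:k}
1\le k\le\frac{16G}{\kappa n}.
\end{equation}
In particular, $n\le16G/\kappa$.

Stop after round $n+k+1$. The algorithm has moved by at least $\frac14$ in $k$
steps, so the Cauchy--Schwarz inequality and \eqref{eq:k} give
\[
M(x)\ge\frac1{16k}\ge\frac{\kappa n}{256\,G}.
\]
We apply \eqref{eq:Mb} with two comparators. The first is $u\equiv0$, for which
$M(u)=0$ and $H(u)\le n+\kappa(k+1)\le n+32G/n$. The second moves to $1$ in $m$
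equal steps during the waiting rounds and stays there. For it,
$H(u)+\beta M(u)\le m+n+\beta/m\le2n+2\sqrt\beta$. Therefore
\[
\frac{\kappa n}{256\,G}\le2B\Big(n+\min\Big\{\frac{16G}n,\sqrt\beta\Big\}\Big).
\]
Since $GB/\kappa=\nu\le2^{-10}$, this implies
$n\le2^{10}\nu\min\{16G/n,\sqrt\beta\}$. Hence $n\le2^7\sqrt{\nu G}$ and
$n\le2^{10}\nu\sqrt\beta$. \qed

\section{Proof of Lemma \ref{lem:follow}}\label{app:follow}
Let $j$ be an integer with $0\le j\le n$. After the ramp, present $j$ flat
rounds with $x^\star_{n+i}=1-i/(j+1)$ for $1\le i\le j$, and then steep rounds
with minimizer $0$. The comparator $u\equiv0$ has $H(u)\le2n$ and $M(u)=0$. By
\eqref{eq:Mb}, $M(x)\le2Bn$ however long the instance continues.

Put $\ell=1/(32Bn)$. Since $x_1=0$ and $x_{n+1}>\frac12$, we have
$1/(4n)\le2Bn$, and so $\ell\le n/4$. For every integer $0\le i\le\ell$, the
Cauchy--Schwarz inequality gives
$|x_{n+1+i}-x_{n+1}|\le\sqrt{2Bni}\le\frac14$. Thus $x_t\ge\frac14$ in the
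rounds $n+1,\dots,n+1+\lfloor\ell\rfloor$. Stop after the last of them. If
$j\le\ell/2$, at least $\lfloor\ell\rfloor+1-j\ge\ell/2$ of these rounds are
steep, and so
\begin{equation}\label{eq:stuck}
H(x)\ge\frac{\kappa\ell}{32}.
\end{equation}
We use two values of $j$.

First take $j=\lfloor\ell/2\rfloor$. The comparator $u=x^\star$ has $H(u)=0$
and $M(u)=\frac1n+\frac1{j+1}\le\frac3\ell$. By \eqref{eq:Hb} and
\eqref{eq:stuck}, $\ell^2\le96G/\kappa$. Therefore
\[
n^2=\frac1{2^{10}B^2\ell^2}\ge\frac{\kappa}{96\cdot2^{10}B^2G}
\ge\frac{2^{-17}}{\nu B}.
\]

Next take $j=0$. We claim that some comparator has
$H(u)+\alpha M(u)\le3\sqrt\alpha$. If $n\le\sqrt\alpha$, take $u\equiv0$.
Otherwise let $k=\lceil\sqrt\alpha\rceil$, and put
$u_t=\min\{t/n,(n+1-t)/k\}$ for $1\le t\le n$ and $u_t=0$ in all other rounds.
This sequence differs from $x^\star$ in at most $k-1$ rounds, all flat, so
$H(u)\le\sqrt\alpha$. It rises by at most $1$ in steps of size at most $1/n$,
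and then falls in steps of size at most $1/k$. Hence
$M(u)\le\frac1n+\frac1k\le2/\sqrt\alpha$, which proves the claim. By
\eqref{eq:Hb} and \eqref{eq:stuck}, $\ell\le96\rho\sqrt\alpha/\kappa$.
Therefore
\[
n=\frac1{32B\ell}\ge\frac{\kappa}{3072\,B\rho\sqrt\alpha}
=\frac{\sqrt\alpha}{3072\,\nu}.
\]
The two bounds together give $n\ge2^{-12}n_-$. \qed

\section{Proof of Lemma \ref{lem:prop}}\label{app:prop}
Assume that $\rho=\CR_\cA$ is finite, and put $\theta=1-\eta(\kappa)$. Suppose
the algorithm enters a run of steep rounds with a common minimizer at distance
$e$ from it. Its successive distances are then $e|\theta|^i$, $i\ge0$.

Consider first a run with minimizer $1$ that starts in round $1$. By
\eqref{eq:Hb} with $u=x^\star$, its hitting cost never exceeds $G$, so
$|\theta|<1$. Consequently, as any run grows longer, its hitting cost tends to
$e^2A$ and its movement tends to $e^2A'$, where
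\[
A=\frac\kappa{1-\theta^2},\qquad A'=\frac{(1-\theta)^2}{1-\theta^2},\qquad
AA'=\frac\kappa{(1+\theta)^2}\ge\frac\kappa4.
\]
The run just considered shows that $A\le G$.

If the algorithm lags at $n$, a run with minimizer $1$ after the ramp gives
$A/4\le G/n$ in the same way. Hence there is a least $n\ge1$ at which it
follows. For this $n$ we have $A\le8G/n$: use $A\le G$ if $n=1$, and the lag at
$n-1$ otherwise. Finally, present a run with minimizer $0$ after the ramp of
length $n$. By \eqref{eq:Mb} with $u\equiv0$, $A'/4\le Bn$. Multiplying the two
bounds gives $\kappa/4\le32GB=32\rho^2/R$. \qed

\end{document}
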